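# Local Graph Partitioning using a Maximum Principle for PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm `PageRank-Nibble` of Andersen, Chung, and Lang looks for a cut of small conductance near a given vertex of an undirected graph with $m$ edges. We give a short, self-contained proof of its guarantee, for the original algorithm and with the original constants. Suppose that a set $C$ has at most half the volume of the graph and conductance at most $\phi^2/(22500\ln^2(100m))$. For starting vertices making up at least half the volume of $C$, there is then a scale $b$ at which the algorithm returns a set of conductance less than $\phi$ and volume greater than $2^{b-1}$ that overlaps $C$ substantially. The running time is $O(2^b\log^2 m/\phi^2)$. Earlier proofs find the cut by an induction on time, or by following a growing sequence of sweep sets. We find it by maximizing probability minus a concave function of volume, and we bound its conductance by applying one inequality at the maximum. The same argument proves the local Cheeger inequality for PageRank.

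## 1 Introduction

A local partitioning algorithm searches for a cut of small conductance near a starting vertex, and pays for the size of the set it finds rather than for the whole graph. Spielman and Teng [11] gave the first such algorithm, using truncated random walks. Andersen, Chung, and Lang [2] showed that one approximate PageRank vector can replace the walks. Their main theorem is the guarantee for the resulting algorithm, `PageRank-Nibble` [2, Theorems 7 and 8].

The proof in [2] follows Lovász and Simonovits [9, 10]. It considers the curve $p[k]$, which bounds the probability that a PageRank vector $p$ puts on a set of volume $k$. An induction on a time parameter $t$ places this curve below a family of square-root curves, unless some sweep set has small conductance. A family of thresholds, one for each scale, is then combined with these curves to control the volume of the set.

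The simplest earlier proof that we know is due to Andersen and Chung [1], and it is the one invoked in recent work such as [5]. It analyzes a modified algorithm in three steps. A drop lemma limits how far the degree-normalized PageRank can fall just beyond a sweep set with a large boundary. A harmonic sum locates a starting index where this value is large. The drops are then added up along a sequence of sweep sets of geometrically increasing volume. Kwok, Lau, and Lee [7] present and extend this argument, and relate it to the method of Lovász and Kannan [8].

In this paper, we examine a single sweep set in place of a sequence of sets or curves. Our proof has two parts:

- We prove a maximum principle. Let $g$ be concave, and suppose that $p[k]-g(k)$ has a positive maximum away from the endpoints. The maximum is attained at a sweep set, and if this set has volume $k$ and $h$ boundary edges, then $2g(k)-g(k-h)-g(k+h)\le 2\alpha$, where $\alpha$ is the teleportation constant. When $g(k)$ is a linear function plus $c\ln(k+1)$, the left side is at least $c\,h^2/(k+1)^2$. This is the quadratic conductance bound of a Cheeger inequality.

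- We show that maximality also supplies the other properties required by `PageRank-Nibble`. The linear part of $g$ keeps the set from being too large. The maximizer for the exact PageRank vector selects the scale, and the slope of $g$ there gives the required change in probability. Halving $c$ absorbs the approximation error.

Comparison with a barrier function at a point of maximum is a standard device for elliptic equations. Our contribution is to apply it to the curve $p[k]$, which we have not seen done before. The logarithm in our barrier plays the part of the harmonic sum in [1]. The other ingredients are known, and we prove all of them here. They are the one-step inequality of [9, 10] as adapted to PageRank in [2], the push algorithm of [2, 3], and the arguments of [11, 2] for good starting vertices and for overlap with the target set. The idea of fixing the scale from the exact vector is also present in [11, 2].

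Theorems 5 and 6 below are the main theorem of [2]. Theorem 4 contains the local Cheeger inequalities [2, Theorems 5 and 6]. Our running time and our local Cheeger inequality have the slightly sharper form found in the journal version [3], and we claim no new asymptotic bounds. We do not treat the balanced-cut algorithm [2, Theorem 9], which is stated there without proof as an application of a reduction from [11].

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple undirected graph with $m\ge2$ edges and no isolated vertices. Its degree vector is $d$, its degree matrix is $D$, and its adjacency matrix is $A$. A *distribution* is a nonnegative row vector indexed by $V$. We write $p(S)=\sum_{u\in S}p(u)$, let $\chi_v$ be the indicator of $v$, and compare vectors entrywise.

### 2.1 PageRank vectors

Let $W=\frac12(I+D^{-1}A)$ be the lazy walk matrix. For $\alpha\in(0,1]$, put

$$R_\alpha=\alpha\sum_{t\ge0}(1-\alpha)^tW^t=\alpha\big(I-(1-\alpha)W\big)^{-1}.$$

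The *PageRank vector* $\mathrm{pr}(\alpha,s)=sR_\alpha$ is the unique solution of $x=\alpha s+(1-\alpha)xW$. Like $W$, the matrix $R_\alpha$ is nonnegative, preserves total mass, and fixes $d$. Hence

$$0\le s\le\epsilon d\quad\Longrightarrow\quad 0\le\mathrm{pr}(\alpha,s)\le\epsilon d. \tag{1}$$

An *approximate PageRank vector* is a distribution of the form

$$p=\mathrm{apr}(\alpha,s,r)=\mathrm{pr}(\alpha,s)-\mathrm{pr}(\alpha,r),$$

where $s$ and the *residual* $r$ are distributions and $s(V)\le1$. The exact vector is the case $r=0$. Since $p=\alpha(s-r)+(1-\alpha)pW$, we have

$$p(V)\le1\qquad\text{and}\qquad p(S)\le\alpha+(pW)(S)\quad\text{for every }S\subseteq V. \tag{2}$$

### 2.2 Conductance

Let $\mathrm{vol}(S)=d(S)$, so that $\mathrm{vol}(G)=\mathrm{vol}(V)=2m$. Let $\partial(S)$ be the set of edges between $S$ and its complement $\bar S$. For a number $k\in[0,2m]$, write $\bar k=\min(k,2m-k)$. The *conductance* of a nonempty proper subset $S$ of volume $k$ is $\Phi(S)=|\partial(S)|/\bar k$. It is at most $1$.

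### 2.3 Sweeps

List the support of a distribution $p$ in decreasing order of $p(u)/d(u)$, breaking ties arbitrarily. The nonempty initial segments of this list are the *sweep sets* of $p$. We write $\Phi(p)$ for the least conductance of a sweep set other than $V$.

### 2.4 The Lovász–Simonovits curve

Replace each edge by two opposite arcs, and give each arc with tail $u$ the weight $p(u)/d(u)$. Let $p(X)$ be the total weight of a set $X$ of arcs. For an integer $k\in[0,2m]$, let $p[k]$ be the sum of the $k$ largest arc weights.

The function $p[k]$ is increasing and concave. The arcs with tail in $S$ have total weight $p(S)$, so $p(S)\le p[\mathrm{vol}(S)]$, with equality for sweep sets. The function is linear between consecutive *breakpoints*, which are $0$, $2m$, and the volumes of the sweep sets.

If $p=\mathrm{apr}(\alpha,s,r)$ with $r\le\epsilon d$, then by (1) each arc weight of $p$ lies at most $\epsilon$ below the corresponding weight of $\mathrm{pr}(\alpha,s)$, and never above it. Therefore

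$$\mathrm{pr}(\alpha,s)[k]-\epsilon k\ \le\ p[k]\ \le\ \mathrm{pr}(\alpha,s)[k]. \tag{3}$$

## 3 Computing approximate PageRank vectors

We use the push algorithm of [2], which builds on work of Jeh and Widom [6] and of Berkhin [4].

`ApproximatePageRank`$(v,\alpha,\epsilon)$:

1. Start from $p=0$ and $r=\chi_v$.
2. As long as some vertex $u$ has $\rho:=r(u)\ge\epsilon d(u)$, *push* at $u$: add $\alpha\rho\chi_u$ to $p$, and subtract $\rho\chi_u(I-(1-\alpha)W)$ from $r$.
3. Output $p$.

**Theorem 1** ([2, 3]). *For $\alpha\in(0,\frac12]$ and $\epsilon\in(0,1]$, this algorithm takes time $O(1/(\epsilon\alpha))$. Its output is $p=\mathrm{apr}(\alpha,\chi_v,r)$ with $r\le\epsilon d$, and the support of $p$ has volume at most $4/\epsilon$.*

The proof is recalled in the Appendix. The theorem is needed only for the running time.

## 4 A maximum principle for PageRank vectors

In this section, we show that an approximate PageRank vector with excess probability on some set has a sweep set of small conductance.

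**Theorem 2.** *Let $p=\mathrm{apr}(\alpha,s,r)$. If $\delta>0$ and a set $T$ of volume $t$ satisfies $p(T)-\frac{t}{2m}>\delta$, then*

$$\Phi(p)^2\le\frac{8\alpha\ln(1+\bar t\,)}{\delta}.$$

Since $1+\bar t\le m^2$, this implies the bound $\Phi(p)^2<18\alpha\ln m/\delta$ of [2, Theorem 2]. We need two lemmas. The first is the one-step inequality of Lovász and Simonovits, in the form used for PageRank in [2].

**Lemma 1.** *Let $S$ be a sweep set of $p=\mathrm{apr}(\alpha,s,r)$, with $k=\mathrm{vol}(S)$ and $h=|\partial(S)|$. Then*

$$2p[k]-p[k-h]-p[k+h]\le2\alpha.$$

*Proof.* Let $X$ be the set of arcs with tail in $S$, and $Y$ the set of arcs with head in $S$. Then $|X\cap Y|=k-h$ and $|X\cup Y|=k+h$. By the definition of $W$,

$$2(pW)(S)=p(X)+p(Y)=p(X\cap Y)+p(X\cup Y)\le p[k-h]+p[k+h].$$

By (2), $p[k]=p(S)\le\alpha+(pW)(S)$. □

The second lemma transfers this inequality from the curve to a barrier.

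**Lemma 2 (maximum principle).** *Let $p=\mathrm{apr}(\alpha,s,r)$, and let $g$ be a concave function on $\{0,\dots,2m\}$ with $g(0)=0$ and $g(2m)\ge1$. Suppose that $p[\cdot]-g$ is positive somewhere. Then it attains its maximum at the volume $k$ of a sweep set $S\ne V$, and with $h=|\partial(S)|$,*

$$2g(k)-g(k-h)-g(k+h)\le2\alpha.$$

*Proof.* The difference $p[\cdot]-g$ is convex between consecutive breakpoints, so it attains its maximum at a breakpoint $k$. It is not positive at $0$ or at $2m$, so $k$ is the volume of a sweep set $S\neq V$. Maximality gives $g(k)-g(k\pm h)\le p[k]-p[k\pm h]$. Add these two inequalities and apply Lemma 1. □

Our barriers are logarithmic, because for $0\le h<x$,

$$2\ln x-\ln(x-h)-\ln(x+h)=-\ln\Big(1-\frac{h^2}{x^2}\Big)\ge\frac{h^2}{x^2}. \tag{4}$$

Theorem 2 is Lemma 2 with $g(k)=\frac{k}{2m}+c\ln(1+\bar k)$ for a suitable $c$. The calculation is in the Appendix.

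## 5 Local partitioning using the maximum principle

To apply Theorem 2, we need starting vertices whose PageRank stays mostly inside a given set. For a nonempty proper subset $C$ of $V$, define as in [2]

$$C_\alpha=\Big\{v\in C:\ \mathrm{pr}(\alpha,\chi_v)(\bar C)\le\frac{\Phi(C)}{\alpha}\Big\}.$$

**Theorem 3** ([2]). *For every $\alpha\in(0,1]$, we have $\mathrm{vol}(C_\alpha)\ge\frac12\mathrm{vol}(C)$.*

For these starting vertices, Theorem 2 gives the local Cheeger inequality.

**Theorem 4.** *Suppose that $\mathrm{vol}(C)\le\frac23\mathrm{vol}(G)$, that $\Phi(C)\le\alpha/10$, and that $v\in C_\alpha$. If $p=\mathrm{apr}(\alpha,\chi_v,r)$ with $r\le d/(10\,\mathrm{vol}(C))$, then*

$$\Phi(p)^2\le64\,\alpha\ln\big(1+\min(\mathrm{vol}(C),m)\big)\le128\,\alpha\ln m.$$

Taking $\alpha=\phi^2/(135\ln m)$ gives $\Phi(p)<\phi$, which is [2, Theorem 5]. Taking $C$ of minimum conductance, $r=0$, and $\alpha=10\Phi(C)$, whenever this lies in $(0,1]$, gives [2, Theorem 6]. Theorems 3 and 4 are proved in the Appendix.

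## 6 The analysis of PageRank-Nibble

We now turn to the main theorem. Put

$$B=\lceil\log_2m\rceil,\qquad\mu=\frac1{48B}.$$

The following is the algorithm of [2], with its parameters unchanged.

`PageRank-Nibble`$(v,\phi,b)$, for a vertex $v$, a number $\phi\in(0,1]$, and an integer $b\in[1,B]$:

1. Set $\alpha=\phi^2/(225\ln(100\sqrt m))$.
2. Find any $p=\mathrm{apr}(\alpha,\chi_v,r)$ with $r\le\mu2^{-b}d$.
3. Return a sweep set $S$ of $p$ that passes the following three tests, or nothing if no sweep set does.
   - Conductance: $\Phi(S)<\phi$.
   - Volume: $2^{b-1}<\mathrm{vol}(S)<\frac23\mathrm{vol}(G)$.
   - Probability change: $p[2^b]-p[2^{b-1}]>\mu$.

**Theorem 5.** `PageRank-Nibble`$(v,\phi,b)$ *can be carried out in time $O(2^b\log^2m/\phi^2)$.*

**Theorem 6.** *Let $\phi\in(0,1]$, and let $\alpha$ be as in step 1. Suppose that*

$$\mathrm{vol}(C)\le\tfrac12\mathrm{vol}(G),\qquad\Phi(C)\le\frac{\phi^2}{22500\ln^2(100m)},\qquad v\in C_\alpha.$$

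*Then* `PageRank-Nibble`$(v,\phi,b)$ *returns a set for some integer $b\in[1,B]$. For every $b$, any set $S$ that it returns satisfies*

1. $\Phi(S)<\phi$,
2. $2^{b-1}<\mathrm{vol}(S)<\frac23\mathrm{vol}(G)$,
3. $\mathrm{vol}(S\cap C)>2^{b-2}$.

The hypothesis on $\Phi(C)$ is written in [2] with $\log$. Reading it as $\log_2$ only makes the hypothesis stronger, so both readings are covered.

The proof uses the maximum principle in the following form. For $c>0$, let

$$F_{p,c}(k)=p[k]-\frac{3k}{4m}-c\ln(k+1).$$

**Lemma 3.** *Let $p=\mathrm{apr}(\alpha,s,r)$. If $F_{p,c}$ is positive somewhere, then it attains its maximum at the volume of a sweep set $S$ with $\mathrm{vol}(S)<\frac23\mathrm{vol}(G)$ and $\Phi(S)^2\le8\alpha/c$.*

We apply Lemma 3 to the exact PageRank vector with $c=10\mu$, which determines $b$. We then apply it to the approximate vector with $c=5\mu$, which produces the cut. Halving the penalty favors larger sets, and this outweighs the approximation error, so the second maximizer is larger than $2^{b-1}$. The proofs of Lemma 3 and of Theorems 5 and 6 are in the Appendix.

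## 7 Appendix

**Proof of Theorem 1.** A push at $u$ leaves $r(u)=(1-\alpha)\rho/2$ and decreases no other entry of $r$, so $p$ and $r$ remain nonnegative. It preserves $p+rR_\alpha=\chi_vR_\alpha$, because $(I-(1-\alpha)W)R_\alpha=\alpha I$.

If the eligible vertices are kept in a queue, the push costs $O(d(u))$. It lowers $r(V)$, which starts at $1$, by $\alpha\rho\ge\alpha\epsilon d(u)$. The total cost is therefore $O(1/(\epsilon\alpha))$, and $r\le\epsilon d$ at termination.

Each vertex $u$ in the support of $p$ has been pushed, and from its last push onward $r(u)\ge\epsilon d(u)/4$. Since $r(V)\le1$, the support has volume at most $4/\epsilon$. □

**Proof of Theorem 2.** The hypothesis and $p(V)\le1$ force $0<t<2m$. Put $c=\delta/\ln(1+\bar t\,)$ and $g(k)=\frac k{2m}+c\ln(1+\bar k)$. Then $g$ is concave, $g(0)=0$, $g(2m)=1$, and $p[t]\ge p(T)>g(t)$. Let $S$, $k$, and $h$ be given by Lemma 2.

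Of the numbers $\overline{k-h}$ and $\overline{k+h}$, one equals $\bar k-h$ and the other is at most $\bar k+h$. The linear part of $g$ cancels in Lemma 2, so (4) gives

$$2\alpha\ge\frac{c\,h^2}{(1+\bar k)^2}\ge\frac c4\,\Phi(S)^2.\qquad\square$$

**Proof of Theorem 3.** Let $\psi$ equal $d/\mathrm{vol}(C)$ on $C$ and $0$ elsewhere, and put $x=\mathrm{pr}(\alpha,\psi)$. By (1), $x\le d/\mathrm{vol}(C)$. A lazy step from $x$ therefore carries at most $|\partial(C)|/(2\,\mathrm{vol}(C))\le\Phi(C)/2$ from $C$ to $\bar C$. Thus

$$x(\bar C)=(1-\alpha)(xW)(\bar C)\le(1-\alpha)x(\bar C)+\tfrac12\Phi(C),$$

and so $x(\bar C)\le\Phi(C)/(2\alpha)$. By linearity, $x(\bar C)$ is the mean of $\mathrm{pr}(\alpha,\chi_v)(\bar C)$ when $v$ is drawn from $\psi$. Markov's inequality gives $\psi(C_\alpha)\ge\frac12$. □

**Proof of Theorem 4.** We have $\mathrm{pr}(\alpha,\chi_v)(C)\ge\frac9{10}$ because $v\in C_\alpha$, and $\mathrm{pr}(\alpha,r)(C)\le\frac1{10}$ by (1). Hence

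$$p(C)-\frac{\mathrm{vol}(C)}{2m}\ge\frac45-\frac23>\frac18.$$

Apply Theorem 2 with $T=C$ and $\delta=\frac18$. □

**Proof of Lemma 3.** Let $S$, $k$, and $h$ be given by Lemma 2 for $g(k)=\frac{3k}{4m}+c\ln(k+1)$. By (4), $c\,h^2/(k+1)^2\le2\alpha$.

Since $F_{p,c}(k)>0$ and $p[k]\le1$, we have $3k<4m$, which is the volume bound. As $k$ is a positive integer, it follows that $k+1\le2k$ and $k+1\le2(2m-k)$. So $\Phi(S)\le2h/(k+1)$, and $\Phi(S)^2\le8\alpha/c$. □

**Proof of Theorem 5.** By Theorem 1 with $\epsilon=\mu2^{-b}$, step 2 takes time $O(2^bB/\alpha)=O(2^b\log^2m/\phi^2)$ and produces a support of volume $O(2^bB)$. We sort the support and add its vertices one at a time, updating the volume, boundary size, and probability. This evaluates all the tests in time $O(2^bB\log m)$. □

**Proof of Theorem 6.** The constants in $\alpha$ and in the hypothesis on $\Phi(C)$ enter only through the inequalities

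$$\frac{\Phi(C)}\alpha\le\frac\mu2\qquad\text{and}\qquad\frac{8\alpha}{5\mu}<\phi^2. \tag{5}$$

To check them, put $L=\ln(100\sqrt m)$ and note that $B<1+1.45\ln m$. This gives $L+B\le2\ln(100m)$, hence $LB\le\ln^2(100m)$, and so $\Phi(C)/\alpha\le L/(100\ln^2(100m))\le1/(100B)<\mu/2$. It also gives $B<2.9L$, and so $8\alpha/(5\mu)=384B\phi^2/(1125L)<\phi^2$.

Let $q=\mathrm{pr}(\alpha,\chi_v)$. Since $v\in C_\alpha$, we have $q(\bar C)\le\mu/2$ by (5).

*The scale.* Let $H=F_{q,10\mu}$. We have $q[m]\ge q(C)\ge1-\frac1{96}$. Also $m+1\le3^B$, so $10\mu\ln(m+1)<\frac{11}{48}$. Hence

$$H(m)>\frac14-\frac1{96}-\frac{11}{48}>0.$$

By Lemma 3 and (5), $H$ is maximized at the volume $K<2m$ of a nonempty set of conductance less than $1$. A set of volume $1$ has conductance $1$, so $K\ge2$. Define $b$ by

$$2^b\le K<2^{b+1}.$$

Then $1\le b\le B$. Let $p$ be any vector that step 2 may produce for this $b$. By (3), for all $k$,

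$$0\le q[k]-p[k]\le\mu2^{-b}k. \tag{6}$$

*The probability change test.* From $H(K)\ge H(K-1)$ we get

$$q[K]-q[K-1]\ge10\mu\ln\frac{K+1}K\ge\frac{10\mu}{K+1}\ge\frac{10\mu}{2^{b+1}}.$$

By concavity, each of the $2^{b-1}$ increments of $q[\cdot]$ between $2^{b-1}$ and $2^b$ is at least this large. So $q[2^b]-q[2^{b-1}]\ge\frac52\mu$, and (6) gives $p[2^b]-p[2^{b-1}]\ge\frac32\mu>\mu$.

*The conductance and volume tests.* Let $F=F_{p,5\mu}$, so that

$$F(k)=H(k)+5\mu\ln(k+1)-\big(q[k]-p[k]\big).$$

Suppose that $0\le k\le2^{b-1}$. Then $k\le K/2$, and $K\ge2$ gives $\frac{K+1}{k+1}\ge\frac32$. Using $H(K)\ge H(k)$, (6), and $\ln\frac32>\frac25$, we obtain

$$F(K)-F(k)\ge5\mu\ln\tfrac32-2\mu>0.$$

Thus $F(K)>F(0)=0$, and every maximizer of $F$ exceeds $2^{b-1}$. Lemma 3 and (5) now give a sweep set $S$ of $p$ with $2^{b-1}<\mathrm{vol}(S)<\frac23\mathrm{vol}(G)$ and $\Phi(S)<\phi$. All three tests are passed, so the algorithm returns a set.

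*The overlap with $C$.* Now let $b$ be arbitrary, and let $S$ be a set returned from a vector $p$. Properties 1 and 2 are among the tests. List the arcs in decreasing order of weight, following the order of the sweep. The first $2^{b-1}$ arcs have their tails in $S$, and each of them has weight at least

$$\frac{p[2^b]-p[2^{b-1}]}{2^{b-1}}>\frac\mu{2^{b-1}}.$$

The arcs with tail outside $C$ have total weight $p(\bar C)\le q(\bar C)\le\mu/2$, so fewer than $2^{b-2}$ of them are among the first $2^{b-1}$. More than $2^{b-2}$ arcs therefore have their tails in $S\cap C$, which is property 3. □
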